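\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\title{Dropout Neural Networks of Unrestricted Depth:\\
Optimal Sobolev Rates and the Role of Skip Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Very deep ReLU networks approximate smooth functions with few weights, but
they rely on long exact computations that a single missing edge can spoil.
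We determine how much of this advantage survives when each edge is kept
independently with probability $p$. For $p$ bounded away from one, the least
size needed to approximate the unit ball of $W^{n,\infty}([0,1]^d)$ to uniform
error $\eps$, with failure probability $\delta\le(1-p)/4$ and no depth
restriction, is
\[
 \widetilde\Theta\bigl(p^{-3/2}\eps^{-d/(2n)}
       +p^{-2}\eps^{-2}\log(1/\delta)\bigr).
\]
Only powers of $\log(1/\eps)$ are hidden, so the result is uniform as $p$ and
$\delta$ tend to zero. This settles the arbitrary-depth problem left open by
Yao, and shows that neither term of his lower bound has the right dependence
on $p$. We also find the rate for every depth budget above a polylogarithmic
one. The exponent $3/2$ comes from a percolation bound on surviving depth.
The additive confidence cost comes from integer division on a depth-robust
graph, and it requires skip connections: at fixed $p$, the first term for
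layered networks is instead $\eps^{-d/(2n)}\sqrt{\log(1/\delta)}$. Thus at very
high confidence skip connections give a polynomial saving, whereas without
dropout they do not change the rate.
\end{abstract}
\noindent\textbf{Keywords:} dropout neural networks; Sobolev spaces; deep
approximation; skip connections; percolation; lower bounds.

\tableofcontents

\section{Introduction}

Depth can make a neural network much smaller than a classical approximation
scheme. A function with $n$ bounded derivatives in $d$ variables carries about
$M=\eps^{-d/n}$ bits at accuracy $\eps$, yet a very deep ReLU network reaches
this accuracy with about $\sqrt M$ weights \cite{yar18,yz20,siegel}. Such a
network stores many bits in each weight and unpacks them one step at a time.
This paper asks what the method costs when the edges are unreliable.

We use the model of Manita et al.\ \cite{manita} and Yao \cite{yao}. After
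the network has been fixed, each edge is kept independently with probability
$p$. The resulting random function $F_R$ must satisfy
\begin{equation}\label{eq:success}
 \Prob\Bigl\{\sup_{x\in[0,1]^d}|F_R(x)-f(x)|\le\eps\Bigr\}\ge1-\delta .
\end{equation}
Write $\kappa=\log(1/\delta)$. Yao constructs constant-depth networks of size
$\tO(p^{-9}\max\{M,\eps^{-2}\}\kappa)$ and proves that the accuracy exponent
is optimal up to logarithmic depth. For arbitrary depth he obtains a lower
bound of order
\[
 p^{-1}\sqrt M+(1-p)p^{-1}\eps^{-2}\kappa .
\]
His open questions include the rate at arbitrary depth, the dependence on
$p$, and whether $\kappa$ must multiply the spatial cost when $d$ is large.

We show that the optimal size at depth $L$ is
\[
 \frac{M}{pL}+\frac{\sqrt M}{p^{3/2}}+\frac{\kappa}{p^2\eps^2}
\]
up to powers of $\log(1/\eps)$, for all $L$ from polylogarithmic to infinite.
The middle term comes from a new obstruction: deletion reduces the depth of a
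network as well as its number of edges. The absence of $\kappa$ from that term
is less expected. A sequential computation that must survive $\kappa$ faults
would seem to need $\kappa$ copies of each step. We prove that layered networks
do pay this price and that networks with skip connections do not. For
$d>4n$ the two classes are polynomially separated when $\delta$ is
sufficiently small as a function of $\eps$.

Sections~\ref{sec:related} and~\ref{sec:mech} describe earlier work and the
ideas of the proof, and Section~\ref{sec:main} states the results. The lower
bounds are in Section~\ref{sec:lower}. Section~\ref{sec:basic} builds exact
integer operations from masked edges, and Section~\ref{sec:upper} uses them
for the upper bound. Section~\ref{sec:layered} treats layered networks.

\section{Related Work}\label{sec:related}

Independent deletion of edges was introduced as DropConnect \cite{wan}.
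Universal approximation by the random network is due to Manita et al.\
\cite{manita}. The closest work is Yao's \cite{yao}, whose size bounds for
\eqref{eq:success} are the best we know of in the literature. Our lower bounds
use his estimate for Bernoulli sums, his method of counting retained edges,
and his cut-set observation. Our construction is different from his
multiscale averaging.

Without dropout, the rate $\sqrt M$ was established by Yarotsky \cite{yar18},
Yarotsky and Zhevnerchuk \cite{yz20}, and Siegel \cite{siegel}, building on
the bit extraction of Bartlett, Maiorov and Meir \cite{bmm}. Trade-offs
between width and depth appear in \cite{lu} and, in sharp form, in
\cite{nagler}. From this literature we take the storage of Taylor coefficients
as digits and the use of several shifted grids with a vote among them. The
matching deterministic lower bounds rest on VC dimension \cite{bhlm}.

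Reliable computation from unreliable parts goes back to von Neumann
\cite{vn}. Zlokapa et al.\ \cite{zlokapa} protect ReLU units by a concatenated
median construction, for failure rates below a numerically estimated threshold
of a few percent. Such schemes protect each gate separately, so their
confidence cost multiplies the size. For Boolean functions, Kirienko
\cite{kirienko} and Uhlig \cite{uhlig} showed that coding the truth table
allows many faults at a lower-order cost, given some reliable gates. Our table
lookup follows that idea. It decodes a product code one axis at a time, as
Spielman does \cite{spielman}, and the component code is an expander code
\cite{ss} with the median update used in sparse recovery \cite{bir}.

These coding methods do not protect the long unpacking computation at additive
cost. For that we use the depth-robust graphs of Erd\H{o}s, Graham and
Szemer\'edi \cite{egs}, in the strengthened form of Alwen, Blocki and Pietrzak
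\cite{abp}.

\section{Theoretical Contributions and Mechanisms}\label{sec:mech}

This section is informal and is not used in the proofs.

\subsection{Surviving edges and surviving depth}

The capacity of a ReLU network is roughly its number of edges times its depth.
Of $S$ edges, about $pS$ survive. We show that the longest surviving path has
length at most about $p^2S$, whatever the architecture. The capacity is
therefore at most about $p^3S^2$, and comparison with $M$ gives the exponent
$3/2$.

The construction meets both limits. Storing one number costs about $1/p$
edges, and one sequential step costs about $1/p^2$. With $J$ digits in each
stored number, the total is $M/(pJ)+J/p^2$, which is smallest at
$J=\sqrt{pM}$.

\subsection{A certificate that survives every mask}

Unpacking a digit reduces to computing a quotient $\lfloor z/P\rfloor$ of very
large integers. If a proposed quotient $t$ is known to be an integer, one
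comparison, $Pt\le z$, shows that it is a valid partial result, and among valid
results the largest is best. Testing integrality would itself require a deep
network. However, a network with integer weights and biases maps integers to
integers under \emph{every} mask. A damaged part of the network can therefore
fail to make progress, but it cannot mislead an undamaged part.

\subsection{Why skip connections matter}

In a layered network every layer is a cut, so it needs about $\kappa/p$
edges. In a depth-robust graph, removing a small fraction of the vertices
leaves a path through almost all the others. We place one division step at
each vertex of such a graph. About $J+\kappa$ steps then suffice, where a
layered network uses $J\kappa$.

\section{Preliminaries and Main Results}\label{sec:main}

Let $\sigma(t)=\max\{t,0\}$, and let $\F_{n,d}$ consist of the functions on
$[0,1]^d$ whose weak derivatives of orders $0,\dots,n$ are bounded by one.

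\begin{definition}[Model and size budget, following \cite{yao}]
A network is a finite directed acyclic graph with at most one edge between two
nodes. A hidden unit computes
$h_v=\sigma(b_v+\sum_{u\to v}w_{uv}R_{uv}h_u)$, and the output unit computes
the same expression without $\sigma$. The masks $R_{uv}$ are independent
Bernoulli$(p)$ variables. Biases are not masked, and parameters are arbitrary
reals. The size is one plus the number of edges and non-input units. The depth
is the largest number of non-input units on a directed path. A network is
\emph{layered} if its nodes are arranged in layers, from the inputs to the
output, and every edge joins consecutive layers.

Let $S_*(\eps,\delta;p,L)$ be the least $S$ such that every $f\in\F_{n,d}$ has
a network of size at most $S$ and depth at most $L$ satisfying
\eqref{eq:success}. Let $S_*^{\rm lay}(\eps,\delta;p)$ be the same quantity
for layered networks of any depth.
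\end{definition}

Fix integers $n,d\ge1$ and $p_0\in(0,1)$, and put
\[
 M=\eps^{-d/n},\qquad \kappa=\log(1/\delta),\qquad \ell=\log(2/\eps).
\]
All constants, including $\eps_0>0$ below, depend only on $n,d,p_0$. A tilde
hides such constants and powers of $\ell$. It never hides a function of $p$
or $\delta$. We work in the range
\begin{equation}\label{eq:range}
 0<p\le p_0,\qquad 0<\delta\le(1-p)/4,\qquad 0<\eps\le\eps_0 .
\end{equation}

\begin{theorem}[Optimal size]\label{thm:main}
There is a constant $C_0$ such that, uniformly in \eqref{eq:range} and in
$\ell^{C_0}\le L\le\infty$,
\[
 S_*(\eps,\delta;p,L)=\widetilde\Theta\left(
 \frac{M}{pL}+\frac{\sqrt M}{p^{3/2}}+\frac{\kappa}{p^2\eps^2}\right).
\]
\end{theorem}

The two directions are Theorems~\ref{thm:lower} and~\ref{thm:upper}. The next
result is proved in Section~\ref{sec:layered}.

\begin{theorem}[Layered networks]\label{thm:layered}
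Uniformly in \eqref{eq:range},
\[
 \widetilde\Omega\left(\frac{\sqrt{M\kappa}}{p}+\frac{\sqrt M}{p^{3/2}}
       +\frac{\kappa}{p^2\eps^2}\right)
 \le S_*^{\rm lay}(\eps,\delta;p)\le
 \tO\left(\frac{\sqrt{M\kappa}}{p^{3/2}}+\frac{\kappa}{p^2\eps^2}\right).
\]
For fixed $p$, both bounds have order $\sqrt{M\kappa}+\kappa\eps^{-2}$ up to
powers of $\ell$.
\end{theorem}

\begin{corollary}[Polynomial advantage of skip connections]
Fix $p\in(0,1)$, let $a=d/n>4$, and let $\delta=\exp(-\eps^{2-a/2})$. As
$\eps\to0$,
\[
 S_*(\eps,\delta;p,\infty)=\widetilde\Theta_p(\eps^{-a/2}),\qquad
 S_*^{\rm lay}(\eps,\delta;p)=\widetilde\Theta_p(\eps^{-(3a/4-1)}).
\]
\end{corollary}
\begin{proof}
Here $\kappa\eps^{-2}=\sqrt M=\eps^{-a/2}$ and
$\sqrt{M\kappa}=\eps^{1-3a/4}$.
\end{proof}

Without dropout, both classes have optimal size of order $\eps^{-a/2}$
\cite{siegel,bhlm}. With skip connections, this very small failure probability
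therefore costs only logarithmic factors. Without them the size is raised to
the power $3/2-2n/d$.

\section{Lower Bounds at Arbitrary Depth}\label{sec:lower}

We use two results from \cite{yao}. The first is the scalar estimate
established in the proof of Theorem~5.3 there. The second is contained in
Lemma~5.5 there and rests on \cite{bhlm}.
\begin{enumerate}
\item[(Y1)] Let $0<\zeta<\min\{1/2,1-p\}$ and
$0<\eps\le\min\{1/1024,(1-p)/(512p)\}$. If $B_1,\dots,B_r$ are independent
Bernoulli$(p)$ variables and real numbers $a_i$ satisfy
$\Prob\{|\sum_ia_iB_i-1/2|\le2\eps\}\ge1-\zeta$, then
$r\ge(1-p)\log(1/\zeta)/(2^{19}p\eps^2)$.
\item[(Y2)] For $E\ge2$, the class of all deterministic networks with at most
$E$ edges and depth at most $L$, thresholded at $1/2$, has VC dimension at
most $C_dEL\log E$.
\end{enumerate}

\subsection{The last two layers}

An output edge is useful only if the unit at its tail has received a signal.
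This gives a second factor $1/p$ in the output cost.

\begin{lemma}\label{lem:output}
In the range \eqref{eq:range}, $S_*(\eps,\delta;p,\infty)\ge
c\kappa/(p^2\eps^2)$.
\end{lemma}
\begin{proof}
Let a network with $E$ edges satisfy \eqref{eq:success} for
$f(x)=(1+x_1)/2$. Expose the masks of all edges that do not enter the output.
With probability at least $1/2$, at most $2pE$ of them are retained. Some
outcome with this property therefore has conditional failure probability at
most $2\delta$. Fix it.

Now $F_R(e_1)-F_R(0)=\sum_ia_iB_i$, where the $B_i$ are the output masks. If
$a_i\ne0$, the tail of edge $i$ is either $x_1$ or a hidden unit with a
retained incoming edge. Distinct output edges have distinct tails, so at most
$2pE+1$ coefficients are nonzero. Apply (Y1) with $\zeta=2\delta$. Since
$\log(1/(2\delta))\ge\kappa/2$, we get
$2pE+1\ge(1-p)\kappa/(2^{20}p\eps^2)$. The right side exceeds $2$ for small
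$\eps$, and the claim follows.
\end{proof}

\subsection{Counting retained depth}

\begin{lemma}[Depth after deletion]\label{lem:depth}
Consider a directed acyclic graph with no parallel edges and at most $S\ge1$
edges. Retain each edge independently with probability $p$. With probability
at least $7/8$, every retained directed path has at most
$(1+4p^2S)\lceil\log_2(16S)\rceil$ vertices.
\end{lemma}
\begin{proof}
Discard isolated vertices, leaving at most $2S$, and order the rest
topologically. Cut the order greedily into maximal consecutive blocks that
each span at most $1/(4p^2)$ edges. Any block but the last, together with the
next vertex, spans more than $1/(4p^2)$ edges, and all of these have their
tails in the block. Hence there are at most $1+4p^2S$ blocks.

Let $A$ be the adjacency matrix of the edges inside blocks. It is block
diagonal with entries in $\{0,1\}$. Each diagonal block has Frobenius norm at
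most $1/(2p)$, so $\|A\|_{\rm op}\le1/(2p)$. For
$t=\lceil\log_2(16S)\rceil$, the expected number of retained $t$-edge paths
inside blocks is
\[
 p^t\,\one^{\mathsf T}A^t\one\le2S\cdot2^{-t}\le1/8 .
\]
A directed path never returns to a block that it has left. If no block
contains a retained $t$-edge path, a retained path therefore has at most $t$
vertices in each block.
\end{proof}

\subsection{The capacity obstruction}

Take a smooth $0\le\varphi\le1$ supported in $(-1/2,1/2)^d$ with
$\varphi(0)=1$. Let $h=C\eps^{1/n}$ with $C$ large, and let $z_i$ be the centers
of at least $cM$ disjoint cubes of side $h$ in $[0,1]^d$. The functions
\[
 f_\omega(x)=\tfrac12+3\eps\sum_i\omega_i\varphi((x-z_i)/h),
 \qquad\omega_i\in\{-1,1\},
\]
belong to $\F_{n,d}$ and have oscillation at least $3\eps$. An
$\eps$-approximation of $f_\omega$ reveals every $\omega_i$ when thresholded
at $1/2$. So if each $f_\omega$ is $\eps$-approximated by a deterministic
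network with at most $E'\ge2$ edges and depth at most $L'$, then (Y2) gives
\begin{equation}\label{eq:capacity}
 M\le CE'L'\log E'.
\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
In the range \eqref{eq:range}, for every $1\le L\le\infty$,
\[
 S_*(\eps,\delta;p,L)\ge c\left(\frac{M}{pL\ell}
 +\frac{\sqrt M}{p^{3/2}\ell}+\frac{\kappa}{p^2\eps^2}\right).
\]
\end{theorem}
\begin{proof}
Suppose that $S=S_*(\eps,\delta;p,L)$ is finite. Lemma~\ref{lem:output} gives
the third term, and in particular $S\ge2p^{-2}$.

Take a network for $f_\omega$. It fails with probability at most $1/4$, retains
more than $8pS$ edges with probability at most $1/8$, and violates the bound
of Lemma~\ref{lem:depth} with probability at most $1/8$. Some mask avoids all
three events. Freezing such a mask for each $\omega$, we obtain from
\eqref{eq:capacity}
\[
 M\le C\,pS\,\min\{L,\ p^2S\log S\}\,\log(8pS).
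\]
The first term of the theorem, which is already in \cite{yao}, is trivial if
$pS\ge M$ and follows from this inequality otherwise.

For the second term, if $p\le1/M$ then $\sqrt Mp^{-3/2}\le p^{-2}\le S$. If
$p>1/M$ and $S\ge M^2$, then again $\sqrt Mp^{-3/2}\le S$. In the remaining
case $\log S=O(\ell)$, and the inequality gives $M\le Cp^3S^2\ell^2$.
\end{proof}

\section{Exact Computation of Basic Functions}\label{sec:basic}

We now realize integer operations exactly. Each operation must behave
correctly even when it reads from a part of the network that has failed.

\subsection{Links and tests}

A \emph{link} of weight $w$ from a node with value $h\ge0$ to a unit $v$
consists of $t$ new units. Each has an edge of weight one from that node and an
edge of weight $w$ to $v$. The link adds $wZh$ to the preactivation of $v$,
where the \emph{multiplicity} $Z$ has law $\operatorname{Bin}(t,p^2)$. If the
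new units instead have incoming weight $a$ and bias $-\theta\le0$, it adds
$wZ\sigma(ah-\theta)$.

Let $s=\lceil C\ell\rceil$, with $C$ sufficiently large. A \emph{thin} link has
$t=\lfloor p^{-2}\rfloor$. It satisfies $1/2\le\E Z\le1$ and
\[
 \Prob(Z=1)=tp^2(1-p^2)^{t-1}\ge1/(2e)>1/6 .
\]
A \emph{thick} link has $t=\lceil sp^{-2}\rceil$. It is \emph{empty}, meaning
$Z=0$, with probability at most $e^{-s}$. Both kinds have size $\tO(p^{-2})$.

A \emph{test unit} is
\begin{equation}\label{eq:test}
 \sigma\Bigl(1-\sum_iZ_i\,\sigma(h_i-\theta_i)\Bigr),
\end{equation}
with thick links and integers $\theta_i\ge0$. Its value always lies in $[0,1]$.
If the $h_i$ are integers and no link is empty, it equals
$\one[h_i\le\theta_i\text{ for all }i]$. With all $\theta_i=0$ it is a NOR
gate, so test units can evaluate any Boolean circuit.

\subsection{Many terminals for the price of one link}

Separate links from $m$ nodes to one unit would cost $mp^{-2}$. The next lemma
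replaces $m$ by its logarithm. This is why storage costs only about $1/p$ per
number.

\begin{lemma}[Funnel]\label{lem:funnel}
For $1\le m\le1/p$ there is a layered graph with $m$ sources and one sink, of
size $O(p^{-2}\log2m)$ and even depth $O(\log2m)$, with the following property.
For each source, the number $Z$ of retained paths from it to the sink satisfies
$\Prob(Z=1)\ge1/384$.
\end{lemma}
\begin{proof}
For $m<200$ use separate thin links. Otherwise put
$m'=\lceil2/(mp^2)\rceil$ and $\lambda=mm'p^2$. Then $2\le\lambda\le3$,
$m'\ge m$, and $pm'\ge2$. Take $2t+1$ layers of widths
$m,m',m,m',\dots,m,m',1$, and join consecutive layers completely. For a fixed
source,
\[
 \mu:=\E Z=\lambda^t/m .
\]
Choose the largest $t$ with $\mu\le1/64$. Then $1\le t\le\log_2m$ and
$\mu\ge1/192$.

Let $\pi,\pi'$ be independent uniform paths from that source to the sink in the
unmasked graph. Summing over the set $A$ of steps at which two distinct paths
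share an edge gives
\[
 \E Z(Z-1)\le\mu^2\sum_{A\subsetneq\{1,\dots,2t\}}
 p^{-|A|}\,\Prob(\pi,\pi'\text{ share the edges at all steps in }A).
\]
The vertices of a uniform path are independent, so each summand factors over
the maximal intervals of $A$. Consider such an interval of $j$ steps.

If it touches the source or the sink, its factor is $\lambda^{-j/2}$ for even
$j$ and $\lambda^{-(j-1)/2}/(pm')$ for odd $j$. Both are at most $2^{-j/2}$. It
cannot touch both ends. If it touches neither, its factor is at most
$\lambda^{-j/2}/m$ for even $j$ and equals $p\lambda^{-(j+1)/2}$ for odd $j$.
Both are at most $2^{-j/2}/m$.

At most one interval starts at each step, and $\sum_{j\ge1}2^{-j/2}<3$. The sum
over $A$ is thus at most $4^2(1+3/m)^{2t}\le32$. Finally,
$\Prob(Z=1)\ge\E Z-\E Z(Z-1)\ge\mu/2$.
\end{proof}

With unit weights and zero biases, a funnel delivers $\sum_aZ_ah_a$ to its sink
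from source values $h_a\ge0$. Reversed, it delivers $Z_ah$ to terminal $a$ from
a single value $h\ge0$. We may scale what a terminal receives by changing the
weights of the edges entering it.

\subsection{Integer circuits}

From now on, $m$ is the largest power of two not exceeding $\min\{1/p,M\}$.

\begin{definition}
An \emph{integer circuit} is an acyclic circuit with three kinds of gates.
\begin{enumerate}
\item A \emph{comparison} returns $\one[x_i>\theta]$ for a fixed $\theta>0$.
\item An \emph{arithmetic gate} returns $\sigma(w_0+\sum_uw_uy_u)$. The sum is
over at most two distinct earlier gates with values $y_u$, the coefficients are
integers, and each $w_u$ in the sum is nonzero.
\item A \emph{table gate} reads $\log_2m$ earlier gates. It returns the entry
with address $(\one[y_u>0])_u$ from a fixed list of $m$ nonnegative integers.
\end{enumerate}
The \emph{range} $U_v$ of a comparison is $1$. For any other gate it is the
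largest value that $v$ can return when each predecessor $u$ has a value in
$\{0,\dots,U_u\}$. Given $x$ and a set of \emph{broken} gates, a \emph{run} is
any assignment of integers $y_v\in\{0,\dots,U_v\}$ that obeys the rule of every
unbroken gate.
\end{definition}

Given $\gamma>0$, call $x$ \emph{regular} for the circuit if
$x_i\notin(\theta,\theta+\gamma)$ for each of its comparisons.

\begin{lemma}[Simulation with independent faults]\label{lem:sim}
Fix a constant $A$ and let $\gamma>0$. An integer circuit with $W$ gates and
depth $L'$ has a dropout implementation of size $\tO(Wp^{-2})$ and depth
$O(L'\ell)$, in which each gate $v$ is represented by a group of units encoding
a value $y_v$, such that the following hold.
\begin{enumerate}
\item[(a)] The masks alone determine a set of broken gates. Gates are broken
independently, each with probability at most $\eps^A$.
\item[(b)] For every mask and every regular $x$, the values $y_v$ form a run.
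For a fixed mask, they depend on a regular $x$ only through the true outcomes
of the comparisons.
\item[(c)] At regular $x$, the bit $\one[y_v>0]$ can be read by a bounded-depth
circuit of test units with $O(s^2)$ links. The reading is correct whenever
none of its own links is empty.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Encoding.} Number the gates $1,\dots,W$ and put $H_v=X^v$, where the
integer $X>\max_vU_v$ is chosen below. Gate $v$ has units
$h_{v,1},\dots,h_{v,s}$ and a constant unit $h_{v,s+1}=H_v$, which needs only a
bias. Its \emph{window} is $I_v=[H_v,H_v+U_v]$. Its \emph{leader} is the first
index $i$ with $h_{v,i}\in I_v$, and we define $y_v=h_{v,i}-H_v$ for this $i$.
Thus $y_v\in[0,U_v]$ is defined under every mask.

\emph{Comparisons.} Using thick links, set
\[
 c_v=\sigma\bigl(1-Z\sigma((x_i-\theta)/\gamma)\bigr),\qquad
 h_{v,j}=\sigma(H_v+1-Z_jc_v).
\]
Let $x$ be regular. Under every mask, $c_v$ is $0$ or $1$ and depends on $x$
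only through $\one[x_i>\theta]$. If no link is empty, then
$y_v=\one[x_i>\theta]$. All parameters used after the units $c_v$ will be
integers. Hence every $h_{v,j}$ is an integer, under every mask.

\emph{Reading.} A gate that reads $u$ has its own test units for the conditions
$h_{u,i}\le H_u-1$, $h_{u,i}\le H_u$ and $h_{u,i}\le H_u+U_u$, for all
$i\le s+1$. From these, a bounded-depth NOR circuit with $O(s^2)$ links
computes
\[
 \nu_{u,i}=\one[i\text{ is not the leader of }u],\qquad
 \one[y_u>0],\qquad\one[y_u=0].
\]
This works for arbitrary integers $h_{u,i}$, and proves (c). We declare a gate
broken if any of its thick links is empty. Suppose below that none is.

\emph{Arithmetic gates.} For each predecessor $u$, each $i\le s+1$ and each
$j\le s$, set
\begin{align*}
 g_{u,i,j}&=\sigma\bigl(Z_{u,i,j}h_{u,i}-\Gamma Z^*_{u,i,j}\nu_{u,i}\bigr),\\
 h_{v,j}&=\sigma\Bigl(H_v+w_0+\sum_uw_u\Bigl(\sum_iZ'_{u,i,j}g_{u,i,j}
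          -H_u\Bigr)\Bigr).
\end{align*}
The links $Z,Z'$ are thin and the links $Z^*$ are thick. The integer $\Gamma$
exceeds every value of $Z_{u,i,j}h_{u,i}$ over all masks and inputs. It is
chosen gate by gate once $X$ is fixed. Only the leader $i_u$ of $u$ then
contributes. With $\mu_u=Z_{u,i_u,j}Z'_{u,i_u,j}$, the preactivation of
$h_{v,j}$ is
\[
 H_v+\Bigl(w_0+\sum_uw_u\mu_uy_u\Bigr)+\sum_uw_u(\mu_u-1)X^u .
\]
The term in large parentheses is bounded independently of $X$. If some
$\mu_u\ne1$, the last sum is one of finitely many nonconstant polynomials in
$X$. Choose $X$ so large that, for every gate, the preactivation then lies
outside $I_v$. Since $0\notin I_v$, so does $h_{v,j}$.

If every $\mu_u=1$, put $y=w_0+\sum_uw_uy_u$. Then $h_{v,j}=H_v+y\in I_v$ when
$y\ge0$, and $h_{v,j}<H_v$ when $y<0$. In the latter case the constant unit is
the leader. So $y_v=\sigma(y)$ as soon as one index $j$ has every $\mu_u=1$.
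We also declare $v$ broken if there is a choice of indices $(i_u)$ for which no
such $j$ exists. This event does not involve $x$ and has probability at most
$(s+1)^2(1-6^{-4})^s$.

\emph{Table gates.} For each address $a$, with entry $T_a$, create a unit with
bias $H_v+T_a$. Send each of the bits $\one[y_u>0]$ and $\one[y_u=0]$ to these
$m$ units through $s$ reversed funnels. A unit receives the bit with weight
$-(H_v+U_v)$ if the value one would contradict its address, and with weight
zero otherwise. Then join the $m$ units to each $h_{v,j}$ by a separate funnel.
Declare $v$ broken also if, in one of these $2\log_2m+1$ families of $s$
funnels, some terminal has path count one in none of the $s$. By
Lemma~\ref{lem:funnel}, this has probability at most
$m(2\log_2m+1)(383/384)^s$. Otherwise only the unit with the correct address
$a$ is nonzero, and $h_{v,j}=Z_{a,j}(H_v+T_a)$. As $H_v>U_v$, this lies in $I_v$
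exactly when $Z_{a,j}=1$. Hence $y_v=T_a$.

Whether a gate is broken depends only on its own edges, so these events are
independent. Their probabilities are at most $\eps^A$ when the constant in $s$
is large enough. Since $\log m=O(\ell)$, each gate has size $\tO(p^{-2})$ and
depth $O(\ell)$.
\end{proof}

We represent a signed integer as the difference of two gate values. Addition,
multiplication by a fixed integer, maximum, minimum and Boolean operations then
take $O(1)$ arithmetic gates. So do
\[
 \one[y\le y']=\sigma(1-\sigma(y-y')),\qquad
 \chi y=\sigma(y-U+U\chi)\quad(\chi\in\{0,1\},\ 0\le y\le U).
\]
In the last formula we always take $U$ to be the range of the gate $y$. The
formula thus remains valid when $y$ comes from a broken gate.

\section{Deep Approximation of Sobolev Functions}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
In the range \eqref{eq:range}, let $f\in\F_{n,d}$ and let $J\le M$ be a power
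of two. There is a network satisfying \eqref{eq:success} with depth at most
$J\ell^{C_0}$ and size
\[
 \tO\left(\frac{M}{pJ}+\frac{J}{p^2}+\frac{\kappa}{p^2\eps^2}\right).
\]
\end{theorem}

The upper bound of Theorem~\ref{thm:main} follows by taking for $J$ the largest
power of two not exceeding $\min\{L\ell^{-C_0},\max(1,\sqrt{pM})\}$.

Let $k$ be the least power of two with $k\ge\kappa+C_1\ell$, where $C_1$ is a
large constant. Since $\kappa\ge1$, we have $k=\tO(\kappa)$. We first build
integer circuits, each consisting of $d+3$ \emph{stages}. A stage is a family
of at least $k$ disjoint subcircuits, called \emph{modules}. A module is
\emph{damaged} if it contains a broken gate. A run is \emph{tolerable} if at
most a fraction $\beta$ of the modules in each stage are damaged. The constant
$\beta>0$ is fixed in Lemma~\ref{lem:divide}.

\subsection{Taylor records and their storage}

Choose powers of two $N\asymp\eps^{-1/n}$ and $\Lambda\asymp\eps^{-1}$, with
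large implied constants and $N\le\Lambda$. Put $T=10d$ and
$\gamma=1/(T\Lambda)$. There is a separate circuit for each \emph{shift}
$\vartheta\in\{0,\dots,T-1\}$. Its comparisons use the thresholds
\[
 j/\Lambda+\vartheta\gamma,\qquad 1\le j<\Lambda .
\]
The excluded intervals of different shifts are disjoint. Each $x$ is therefore
regular for all but at most $d$ shifts.

Fix a shift. Let $\xi_i$ be the number of its thresholds below $x_i$, so that
$\|x-\xi/\Lambda\|_\infty\le2/\Lambda$. The binary digits of $\xi$ can be
computed with $\tO(1/\eps)$ gates in depth $\tO(1)$. Every module that needs
them computes its own copy.

Divide the cube into $N^d\asymp M$ equal cells. The \emph{record} of a cell
lists the Taylor coefficients of $f$ of order below $n$ at its lower corner,
rounded to $O(\ell)$ bits. It is an integer in $[0,Q)$, where $Q=2^q$ and
$q\asymp\ell$. Let $g(\xi)$ be the value at $\xi/\Lambda$ of the rounded
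polynomial of the cell containing $\xi/\Lambda$, clipped to $[-1,1]$. Taylor's
theorem and the Lipschitz bound on $f$ give
\begin{equation}\label{eq:taylor}
 |g(\xi)-f(x)|\le\eps/4 .
\end{equation}
A Boolean circuit of size $\tO(1)$ computes the $O(\ell)$ bits of $g(\xi)$ from
$\xi$ and the record.

Group the records into $K=N^d/J$ \emph{words} of the form
$\sum_{i<J}c_iQ^i$. The leading bits of the $\xi_i$ specify a word $w$ and the
position $\iota$ of the required record in it.

\subsection{Retrieving a word many times}

We need about $k$ copies of $w$, but cannot afford $k$ copies of the table.
We use the following integer form of expander decoding \cite{ss,bir}.

\begin{lemma}[An integer code]\label{lem:code}
There is an absolute constant $\alpha>0$ with the following property. For each
$b\ge1$ there are a linear map $G:\mathbb Z^b\to\mathbb Z^{2b}$ and an integer
$D\ge1$ such that $O(b\log2b)$ arithmetic gates, in depth $O(\log^22b)$, recover
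$Du$ from any integer vector that differs from $Gu$ in at most $\alpha b$
coordinates.
\end{lemma}
\begin{proof}
For bounded $b$, take $Gu=(u,u)$ and $\alpha b<1$. For large $b$, take a
bipartite graph with $2b$ left vertices of degree $h=25$ and $b$ right
vertices, in which every set $A$ of at most $2\alpha b$ left vertices has at
least $\frac{11}{12}h|A|$ neighbors. A random choice works for small $\alpha$:
the probability that some set of size $a$ fails is at most
$\binom{2b}{a}2^{ha}(2ha/b)^{ha/12}\le(Ca/b)^a$. The expansion implies that at
most $h|A|/6$ edges from such a set $A$ end at a vertex with two or more
neighbors in $A$.

Each right vertex imposes a check, namely that the coordinates at its neighbors
sum to zero. The rational solutions form a space of dimension at least $b$, so
some $b$ coordinates can be prescribed freely. Clearing denominators gives a
map $G$ into the integer solutions for which these coordinates of $Gu$ equal
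$Du$.

In a decoding round, each check containing coordinate $i$ proposes for it minus
the sum of its other coordinates. Coordinate $i$ is replaced by the median of
its $h$ proposals. A round takes $O(b)$ gates and depth $O(\log 2b)$. Let $B$
and $B'$ be the sets of wrong coordinates before and after it, with
$|B|\le\alpha b$. For $i\in B'$, more than $h/2$ checks of $i$ meet
$B\setminus\{i\}$. In particular $B'$ is empty if $B$ is.

Suppose that $|B'|\ge|B|/2>0$. Choose $B''\subseteq B'$ of size
$\lceil|B|/2\rceil$ and put $A=B\cup B''$. Then $|A|\le2\alpha b$, and more than
$h|B''|/2\ge h|A|/6$ edges from $A$ end at shared neighbors. This is a
contradiction. So each round halves the number of errors, and $O(\log2b)$
rounds remove them all.
\end{proof}

Let $b$ be the least power of two with $b^d\ge\min\{k,K\}$. Then
$b=O(1/\eps)$. Take $G$ and $D$ from Lemma~\ref{lem:code}, and put
\[
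 r=\max\{1,k/b^d\},\qquad N_1=r(2b)^d,\qquad
 z=D^dQ^{J-1-\iota}w,\qquad P=D^dQ^J .
\]
The number $N_1$ is a power of two with $k\le N_1\le4^dk$. The required record
is determined by one quotient:
\begin{equation}\label{eq:record}
 t_*:=\lfloor z/P\rfloor<2^{qJ},\qquad
 c_\iota=\left\lfloor\frac{z-Pt_*}{P/Q}\right\rfloor .
\end{equation}

\begin{lemma}[Retrieval]\label{lem:retrieve}
There are stages $0,\dots,d$ of $N_1$ modules each, with
$\tO(pM/J+k/\eps)$ gates in total and depth $\tO(1)$, such that in every
tolerable run all but a fraction $C\beta$ of the modules in stage $d$ output
$z$. The constant $C$ does not depend on $\beta$.
\end{lemma}
\begin{proof}
Put $K_0=\max\{1,K/b^d\}$. Arrange the words, padded with zeros, in an array $u$
of shape $K_0\times b\times\dots\times b$. Then $w=u[a_0,\dots,a_d]$, where the
indices are given by bits of $\xi$. Each stage consists of $r$ replicas of a
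grid of modules indexed by $j\in\{1,\dots,2b\}^d$. The intended output of module
$j$ in stage $i$ is
\[
 Y_i(j)=D^i\bigl(G^{\otimes(d-i)}u[a_0,\dots,a_i,\cdot]\bigr)
        (j_{i+1},\dots,j_d).
\]
In particular $Y_d(j)=D^dw$.

A module in stage $0$ looks up $Y_0(j)$ in a list of $K_0$ signed integers
indexed by $a_0$. It splits the list among table gates and selects one of their
outputs, using $\tO(K_0/m+1/\eps)$ gates in all. If $r>1$ then $K_0=1$, so
$N_1K_0\le N_1+2^dK$. Also $K/m=O(pM/J+1)$. The stage therefore has
$\tO(pM/J+k/\eps)$ gates.

For $i\ge1$, module $j$ reads the $2b$ modules of stage $i-1$ that lie in its
replica on the line through $j$ in direction $i$. Their intended outputs form a
codeword $Gv$ with $Dv_{a_i}=Y_i(j)$. The module decodes and selects coordinate
$a_i$, using $\tO(1/\eps)$ gates. In stage $d$ it also multiplies by
$Q^{J-1-\iota}$. This takes one conditional multiplication by a fixed integer
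for each binary digit of $J-1-\iota$.

Let $\beta_i$ be the fraction of wrong outputs in stage $i$. Then
$\beta_0\le\beta$. At most a fraction $2\beta_{i-1}/\alpha$ of the lines contain
more than $\alpha b$ errors, so $\beta_i\le\beta+2\beta_{i-1}/\alpha$. Hence
$\beta_d\le C\beta$.
\end{proof}

\subsection{Division on a depth-robust graph}

By \cite[Theorem 4.1]{abp}, for each $\eta>0$ there are directed acyclic graphs
on $V$ vertices, of indegree $O_\eta(\log V)$, that keep depth at least $t$
after the removal of any $e$ vertices whenever $e+t\le(1-\eta)V$. We take
$\eta=1/200$. For large $V$, removing any $e$ vertices then leaves a directed
path with at least $0.99V-e$ vertices.

\begin{lemma}[Division and evaluation]\label{lem:divide}
If $\beta$ is a sufficiently small constant, one can append two stages, with
$\tO(J+k/\eps)$ gates and depth $\tO(J)$, such that the last stage has $N_1$
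modules and in every tolerable run at least $95\%$ of them output the bits of
$g(\xi)$.
\end{lemma}
\begin{proof}
Let $V$ be the least power of two with $V\ge100qJ$. The first new stage has
$N_2=\max\{V,N_1\}$ \emph{division modules}, placed on the vertices of $N_2/V$
disjoint copies of the graph above. Each is assigned a module of stage $d$ as
its source for $z$, and every source is used $N_2/N_1$ times.

A division module receives a nonnegative integer from each predecessor in the
graph. Let $t$ be the largest of these with $Pt\le z$, or zero if there is none.
If $z-Pt<P$, the module outputs $t$. Otherwise it starts from $y=1$ and, for
$i=\lceil\log_2(qJ)\rceil,\dots,1,0$, replaces $y$ by $2^{2^i}y$ whenever
$2^{2^i}Py\le z-Pt$. It then outputs $t+y$. All this takes $O(\log V)=O(\ell)$
arithmetic gates, and does not need $\xi$.

Call a division module \emph{sound} if it is undamaged and its source is
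correct. In a sound module $t\le t_*$, because $t$ is an integer with $Pt\le z$.
This holds whichever predecessors are damaged. If $t<t_*$, the final $y$ is the
largest power of two not exceeding $t_*-t$. In both cases the output $t'$
satisfies
\[
 0\le t_*-t'\le(t_*-t)/2 .
\]
The output of a sound predecessor passes the test $Pt\le z$, so the selected
$t$ is at least that output. The distance to $t_*$ therefore halves at each
vertex along a path of sound modules. By \eqref{eq:record}, all modules on such
a path after the first $qJ$ output $t_*$.

A copy of the graph with $e$ unsound modules thus has at least $0.98V-e$ modules
that output $t_*$. By Lemma~\ref{lem:retrieve}, the overall fraction of unsound
modules is at most $C\beta$. So all but a fraction $0.02+C\beta$ of the division
modules output $t_*$.

The last stage has one \emph{answer module} for each source. It reads that
source and the $N_2/N_1$ division modules assigned to it, and selects the
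largest $t$ with $Pt\le z$ as before. It extracts the record from $z-Pt$ by $q$
steps of comparison and subtraction, as in \eqref{eq:record}, and evaluates
$g(\xi)$. The result is correct if the module is undamaged, its source is
correct, and one of its division modules outputs $t_*$. This fails for at most
a fraction $0.02+C'\beta$ of the answer modules. Choose $\beta$ so that this
is at most $0.05$.

The two stages have $\tO(N_2+N_1/\eps)$ gates and depth $\tO(V)$.
\end{proof}

\subsection{Network assembly}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Implement the $T$ circuits by Lemma~\ref{lem:sim}. Every module has at most
$\eps^{-C}$ gates, regardless of $p$ and $\delta$. With $A=C+1$, modules are
damaged independently, each with probability at most $\eps$. A stage with
$N'\ge k$ modules has more than $\beta N'$ damaged ones with probability at most
$2^{N'}\eps^{\beta N'}\le e^{-k}$. Outside an event of probability
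$T(d+3)e^{-k}$, all runs are therefore tolerable. Fix masks of the circuits for
which this is so.

Call an answer module \emph{correct at $x$} if $x$ is regular for its shift and
it outputs the bits of the corresponding $g(\xi)$. At every $x$, at least a
fraction $0.9\cdot0.95>0.85$ of the $TN_1$ answer modules are correct.

Partition $[0,1]$ into the multiples of $\gamma$ and the open intervals between
them. Products of these sets partition the cube into $(2T\Lambda+1)^d$
\emph{pieces}. On a piece, the set of regular shifts and their values of $\xi$
are constant. By Lemma~\ref{lem:sim}(b), so is the set of correct modules. Let
$g_-$ and $g_+$ be the least and greatest values of $g(\xi)$ over the regular
shifts of the piece.

\emph{Voters.} Add $N_3=\lceil C_2k\eps^{-2}\rceil$ voters, each a circuit of
test units. Voter $i$ is connected to $\Delta$ answer modules chosen
independently and uniformly at random, where $\Delta=O(\ell)$ is odd. These
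choices are independent of all masks. The voter reads the numbers by
Lemma~\ref{lem:sim}(c) and tests whether each exceeds $\tau_i=-1+2i/N_3$. It
then takes the majority of the results with an AND--OR circuit of size
$O(\Delta^2)$, for instance a sorting network. Its output $v_i(x)$ is a test
unit, so it always lies in $[0,1]$.

An answer module that is not correct may give this majority circuit a
non-Boolean input. We therefore build OR as a negated NOR, and AND as a NOR of
negations. Suppose that no link is empty. By \eqref{eq:test}, an OR is exactly
$1$ if one input is $1$ and exactly $0$ if all inputs are $0$, and dually for
AND. By induction, any gate that would be $1$ with the doubtful inputs set to
$0$ is exactly $1$. Likewise, any gate that would be $0$ with them set to $1$ is
exactly $0$.

Call a voter \emph{reliable} on a piece if none of its links is empty and most
of its chosen modules are correct there. Throughout the piece, a reliable voter
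outputs $1$ if $\tau_i<g_-$ and $0$ if $\tau_i\ge g_+$. For a given piece,
voters are reliable independently. By Hoeffding's inequality, each is reliable
with probability at least $1-\eps/100$ when the constants in $\Delta$ and $s$
are large.

\emph{Output.} Join each voter to the output by a thin link of multiplicity
$Z_i$, and set
\[
 F_R(x)=-1+\frac{2}{N_3\,\E Z_1}\sum_{i=1}^{N_3}Z_iv_i(x).
\]
On a fixed piece we have $F^-\le F_R(x)\le F^+$, where $F^-$ and $F^+$ are
obtained by replacing $v_i(x)$ with
\[
 \one[i\text{ reliable},\ \tau_i<g_-]\qquad\text{and}\qquad
 1-\one[i\text{ reliable},\ \tau_i\ge g_+],
\]
respectively. These two random variables do not depend on $x$, and
\[
 \E F^-\ge g_--2/N_3-\eps/50\ge g_--\eps/4,\qquad
 \E F^+\le g_++\eps/4 .
\]
In each of the two sums the terms are independent, the $i$th lies between $0$
and $Z_i$, and $\E e^{Z_i}\le e^{e-1}$. By Bernstein's inequality, each $F^\pm$
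deviates from its mean by more than $\eps/2$ with probability at most
$2e^{-cN_3\eps^2}\le e^{-k}$, provided that $C_2$ is large. If neither does,
\eqref{eq:taylor} gives $|F_R-f|\le\eps$ on the piece.

The total failure probability is at most
\[
 \bigl(T(d+3)+2(2T\Lambda+1)^d\bigr)e^{-k}\le\delta
\]
for large $C_1$. This is an average over the random connections of the voters,
so some fixed choice of connections satisfies \eqref{eq:success}.

The circuits have $\tO(pM/J+J+k/\eps)$ gates, and there are $O(k\eps^{-2})$
voters. Each gate and each voter has size $\tO(p^{-2})$. This gives the stated
size, and the depth is $\tO(J)$.
\end{proof}

\section{Networks Without Skip Connections}\label{sec:layered}

\begin{proof}[Proof of Theorem~\ref{thm:layered}]
\emph{Lower bound.} Let $S=S_*^{\rm lay}(\eps,\delta;p)$. In view of
Theorem~\ref{thm:lower}, only the term $\sqrt{M\kappa}/p$ needs proof. It
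follows from Lemma~\ref{lem:output} if $\kappa\ge M$. It is trivial if
$\kappa<M\le pS$. So assume $pS<M$.

Take a layered network for $f_\omega$. As in \cite[Theorem B.1]{yao}, deleting
all $E_j$ edges that enter layer $j$ makes the output constant. No constant is
within $\eps$ of $f_\omega$, so $(1-p)^{E_j}\le\delta$ and $E_j\ge c\kappa/p$.
The depth is therefore at most $CpS/\kappa$. Some successful mask retains at
most $8pS$ edges. Now \eqref{eq:capacity} gives $M\le C(pS)^2\ell/\kappa$, as
required.

\emph{Upper bound.} Omit the two stages of Lemma~\ref{lem:divide}. Instead, let
each module of stage $d$ reduce $z$ modulo $P$ by itself. Starting from $y=z$,
it performs
\[
 y\leftarrow y-2^iP\,\one[y\ge2^iP],\qquad i=qJ-1,\dots,0,
\]
carrying the $O(\ell)$ bits of $\xi$ along, and then evaluates $g(\xi)$. This
adds $\tO(J)$ gates to each module. By Lemma~\ref{lem:retrieve}, these modules
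can serve as the answer modules, and the assembly proof applies unchanged. The
size is
\[
 \tO\left(\frac{M}{pJ}+\frac{\kappa J}{p^2}+\frac{\kappa}{p^2\eps^2}\right).
\]
Taking $J\asymp\max\{1,\sqrt{pM/\kappa}\}$ gives the claimed bound.

It remains to make this network layered. A link can be lengthened by replacing
it with a chain of links of the same kind, with any threshold in the first and
the weight in the last. The multiplicities multiply. A thick chain thus has
positive multiplicity unless one of its links is empty, and a thin chain of
bounded length has multiplicity one with probability bounded below. These are
the properties used in Lemma~\ref{lem:sim}.

Links and funnels have even depth, and the reading circuits have bounded depth.
Using chains of bounded length, we can therefore make every gate layered, give
all comparisons and arithmetic gates a common constant depth, and give all table
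gates a common multiple of that depth. Constant units may be placed in any
layer.

Now put all comparisons at the first level and align the other gates by
inserting identity gates. The parts before and after the long division have
depth $\tO(1)$, and the long division has width $\tO(1)$ in each module. The
padding thus costs a factor $\tO(1)$. We count each identity gate in the module
that reads it. The voters have depth $\tO(1)$ and are aligned with thick chains
at the same cost.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} shows how far the bounds of \cite{yao} can be improved
when depth is available. At fixed $p$ and $\delta$, the exponent
$\max\{d/(2n),2\}$ in Yao's arbitrary-depth lower bound is attained. The two
factors $p^{-1}$ in that bound are not: they must be $p^{-3/2}$ and $p^{-2}$.
The product of spatial and confidence costs in his upper bound is unnecessary
from polylogarithmic depth onward. Depth beyond about $\sqrt{pM}$ gives no
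further gain, apart from logarithms.

The results have several limits. We have not optimized the powers of $\ell$, and
our upper bound does not cover depths below $\ell^{C_0}$. The match is not
uniform as $p\to1$. For layered networks the bounds agree at fixed $p$ and at
fixed $\delta$, but they can differ by a factor of up to $p^{-1/2}$ when both
vary. The new lower bounds use the fact that two units share at most one edge.
The construction uses very large integer parameters, which the model permits.
It is an existence result and says nothing about training.

\subsection{Conclusion}

Random deletion does not destroy the approximation advantage of very deep ReLU
networks. A network of size $S$ keeps about $pS$ edges and at most about $p^2S$
depth, and one construction makes full use of both. With skip connections the
cost of confidence is added to the cost of this computation. Without them it
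multiplies that cost by $\sqrt{\log(1/\delta)}$.

\begin{thebibliography}{99}

\bibitem{abp} J.~Alwen, J.~Blocki, and K.~Pietrzak.
Sustained space complexity. In \emph{EUROCRYPT}, 2018. arXiv:1705.05313.

\bibitem{bhlm} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian.
Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear
neural networks. \emph{J. Mach. Learn. Res.}, 20(63):1--17, 2019.

\bibitem{bmm} P.~L. Bartlett, V.~Maiorov, and R.~Meir.
Almost linear VC-dimension bounds for piecewise polynomial networks.
\emph{Neural Computation}, 10(8):2159--2173, 1998.

\bibitem{bir} R.~Berinde, P.~Indyk, and M.~Ru\v{z}i\'c.
Practical near-optimal sparse recovery in the $L_1$ norm.
In \emph{Allerton Conference}, 2008.

\bibitem{egs} P.~Erd\H{o}s, R.~L. Graham, and E.~Szemer\'edi.
On sparse graphs with dense long paths.
\emph{Comput. Math. Appl.}, 1:365--369, 1975.

\bibitem{kirienko} G.~I. Kirienko.
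Synthesis of self-correcting circuits of functional elements for the case of a
growing number of faults (in Russian). \emph{Diskret. Analiz}, 16, 1970.

\bibitem{lu} J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang.
Deep network approximation for smooth functions.
\emph{SIAM J. Math. Anal.}, 53(5):5465--5506, 2021.

\bibitem{manita} O.~A. Manita, M.~A. Peletier, J.~W. Portegies, J.~Sanders, and
A.~Senen-Cerda. Universal approximation in dropout neural networks.
\emph{J. Mach. Learn. Res.}, 23(19):1--46, 2022.

\bibitem{nagler} T.~Nagler.
Optimal approximation of smooth functions by ReLU neural networks.
arXiv:2610.22693, 2026.

\bibitem{siegel} J.~W. Siegel.
Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov
spaces. \emph{J. Mach. Learn. Res.}, 24(357):1--52, 2023.

\bibitem{ss} M.~Sipser and D.~A. Spielman. Expander codes.
\emph{IEEE Trans. Inform. Theory}, 42(6):1710--1722, 1996.

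\bibitem{spielman} D.~A. Spielman.
Highly fault-tolerant parallel computation. In \emph{FOCS}, 1996.

\bibitem{uhlig} D.~Uhlig.
On the synthesis of self-correcting schemes from functional elements with a
small number of reliable elements. \emph{Math. Notes}, 15:558--562, 1974.

\bibitem{vn} J.~von Neumann.
Probabilistic logics and the synthesis of reliable organisms from unreliable
components. In \emph{Automata Studies}, Princeton University Press, 1956.

\bibitem{wan} L.~Wan, M.~Zeiler, S.~Zhang, Y.~Le~Cun, and R.~Fergus.
Regularization of neural networks using DropConnect. In \emph{ICML}, 2013.

\bibitem{yao} J.-H. Yao.
Approximation property of dropout neural networks: Sobolev rates and confidence
bounds. arXiv:2610.02253, 2026.

\bibitem{yar18} D.~Yarotsky.
Optimal approximation of continuous functions by very deep ReLU networks.
In \emph{COLT}, 2018.

\bibitem{yz20} D.~Yarotsky and A.~Zhevnerchuk.
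The phase diagram of approximation rates for deep neural networks.
In \emph{NeurIPS}, 2020.

\bibitem{zlokapa} A.~Zlokapa, A.~K. Tan, J.~M. Martyn, I.~R. Fiete, M.~Tegmark,
and I.~L. Chuang. Fault-tolerant neural networks from biological error
correction codes. arXiv:2202.12887, 2022.

\end{thebibliography}
\end{document}
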